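\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\usepackage{enumitem}
\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\Poi}{\mathrm{Poi}}
\renewcommand{\Re}{\operatorname{Re}}

\begin{document}

\title{\Large Inference on the 2SLS Estimand\\ When Many Weak Instruments Identify Different LATEs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lee (2018) obtains the limiting distribution of two-stage least squares (2SLS) around a weighted average of local average treatment effects (LATEs), and a consistent variance estimator, for a fixed number of strong instruments. Existing extensions to many instruments rely on linear reduced forms. I construct a bias-corrected estimator and a variance estimator that give normal inference on Lee's estimand with many weak instruments, many covariates, and nonlinear reduced forms. In Lee's setting they are asymptotically equivalent to his procedure. Population leverage may grow like $n/\log n$, and no estimator can improve this order. For a discrete instrument I find the exact constant. Root-$n$ inference is possible if every cell that shifts the treatment has at least $c\log n$ expected observations with $c>1/\pi^{2}$. The constant cannot be lowered, and the minimax exponent below it has a closed form.
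\end{abstract}

\section{Introduction}

When treatment effects differ across individuals, each valid instrument identifies the average effect for its own compliers, the LATE (Imbens and Angrist, 1994). Let $Y_i$ be an outcome and $D_i$ a treatment. Let $f_i$ be the population first-stage fit from $q$ instruments, after $l$ covariates have been partialled out. The 2SLS estimand is
\begin{equation}
\rho_0=\frac{E[f_iY_i]}{E[f_i^2]}, \label{rho}
\end{equation}
and under familiar conditions it is a weighted average of LATEs. Lee (2018) points out that the moment condition of 2SLS fails when these LATEs differ. Building on Hall and Inoue (2003), he shows that 2SLS is still asymptotically normal around $\rho_0$ and supplies the right standard error. His result concerns a population parameter, and it does not require any conditional mean to be linear. It does require strong instruments and fixed $q$ and $l$.

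Designs based on judges, or on quarter of birth interacted with covariates, have large $q$ and $l$ and often a weak first stage. The usual many-instrument bias then rules out 2SLS itself. In this paper I keep the estimand \eqref{rho}, still without linearity, and correct the estimator. There are three results.

First, the corrected estimator is asymptotically normal with many weak instruments and many covariates. Its variance is Lee's plus one term, which grows with $q$ but not with $l$, and I estimate it consistently. The associated score test stays valid when the instruments are too weak for consistent estimation. Second, the growth condition, a bound of order $n/\log n$ on population leverage, is necessary up to a constant for any estimator. Third, for a discrete instrument I find the exact constant at which Lee's conclusion stops being attainable, and the best rate beyond that point.

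Several papers are close to this one. Evdokimov and Koles\'ar (2018), Yap (2025), and Koles\'ar, Min, Wang, and Zhang (2026) allow heterogeneous effects with many instruments and covariates. They take the first stage and the reduced form to be linear, or approximately so. Yap's test is robust to many weak instruments and allows $q$ proportional to $n$, but its target is defined conditionally on the observed instruments and covariates. My lower bound shows that root-$n$ inference on $\rho_0$ is impossible in that generality. Vestre (2026) and Ding and Yap (2026) test hypotheses on $\rho_0$ under weak identification with $q$ and $l$ fixed.

My estimator is built from the higher-order influence functions of Robins, Li, Tchetgen Tchetgen, and van der Vaart (2008), in the empirical form of Liu, Mukherjee, Newey, and Robins (2017). For functionals of an inverse Gram matrix of dimension $k$, root-$n$ normality is proved for $k\lesssim n/\log^3n$ by Liu, Li, Gu, and Liu (2026) and for $k\log^2n=o(n)$ by Chang and Kuchibhotla (2026). An error of $o_p(n^{-1/2})$ is too large for weak instruments, where the score can have standard deviation $\sqrt q/n$. The new step is a cancellation, at every order, between the projection on all exogenous variables and the projection on the covariates. For discrete instruments I follow Polyanskiy and Wu (2019) in combining convex duality with complex analysis. Wu and Yang (2019) and Zeng, Balakrishnan, Han, and Kennedy (2024) study the cost of rare cells for other functionals.

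Section \ref{general} defines the estimator and gives its asymptotic distribution and a consistent variance estimator. Section \ref{cells} treats discrete instruments and gives the lower bound. Section \ref{conclusion} concludes, and all proofs are in the appendix.

\section{Moment condition for 2SLS with many instruments}
\label{general}

Let $(Y_i,D_i,Z_i)_{i=1}^n$ be iid from a distribution that may depend on $n$. The vector $Z_i$ has dimension $k=l+q$ and stacks the covariates $W_i$ and the instruments. Assume $\Sigma=E[Z_iZ_i']$ is nonsingular. Let $V_i$ be the residual from projecting the instruments on $W_i$, standardized so that $E[V_iV_i']=I_q$. For a scalar variable $A_i$ define
\begin{equation}
\theta(A)=E[D_iZ_i']\Sigma^{-1}E[Z_iA_i]-E[D_iW_i'](E[W_iW_i'])^{-1}E[W_iA_i]. \label{theta}
\end{equation}
Assume $H=\theta(D)>0$. Then $\rho_0=\theta(Y)/\theta(D)$. With $e_i=Y_i-\rho_0D_i$, write the linear projections on $Z_i$ as
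\[
D_i=W_i'\delta+f_i+u_i,\qquad e_i=W_i'\gamma+g_i+v_i,
\]
where $f_i$ and $g_i$ are linear in $V_i$ and $E[Z_iu_i]=E[Z_iv_i]=0$. The conditional means of $u_i$ and $v_i$ need not be zero. The strength of the instruments is $H=E[f_i^2]$, and $E[g_i^2]$ measures the failure of the over-identified moment condition. The one moment that always holds is $\theta(e)=E[f_ig_i]=0$.

To estimate \eqref{theta} almost without bias, I expand the inverse in a geometric series. For $S\subset\{1,\dots,n\}$, let $U_S[\cdot]$ average a kernel over all ordered tuples of distinct observations in $S$. Let $\Omega$ be the inverse of the sample mean of $Z_iZ_i'$ over $S^c$. With $J=\lceil3\log n\rceil$, set
\[
T_Z(A;S)=\sum_{j=0}^{J}U_S\big[D_1Z_1'\Omega\,(I-Z_2Z_2'\Omega)\cdots(I-Z_{j+1}Z_{j+1}'\Omega)\,Z_{j+2}A_{j+2}\big].
\]
Define $T_W$ in the same way from $W_i$, and let $T=T_Z-T_W$, with $T=0$ if it is undefined.

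Draw $S_1,\dots,S_B$ independently, each by tossing a fair coin for every observation, where $B\to\infty$ and $B\le n$. Write $T_t^+(A)=T(A;S_t)$ and $T_t^-(A)=T(A;S_t^c)$. The estimator is
\begin{equation}
\hat\rho=\frac{\hat\theta(Y)}{\hat\theta(D)},\qquad \hat\theta(A)=\frac1{2B}\sum_{t=1}^B\big(T_t^+(A)+T_t^-(A)\big).
\end{equation}
Its variance involves
\begin{gather*}
\psi_i=f_iv_i+g_iu_i+f_ig_i,\qquad h_{ij}=(u_iv_j+u_jv_i)V_i'V_j,\\
\nu=nE[\psi_i^2]+\tfrac12E[h_{12}^2].
\end{gather*}
Let $\ell_i=Z_i'\Sigma^{-1}Z_i$ be the population leverage, whose mean is $k$, and let $\xi_i=(u_iV_i',v_iV_i')'$. The letter $C$ denotes positive constants that do not depend on $n$.

\begin{assumption}\label{A1}
For some $M\le n/(1000\log n)$, $E[\ell_iZ_iZ_i']\preceq M\Sigma$ and $nP(\ell_i>M)\to0$.
\end{assumption}
\begin{assumption}\label{A2}
$E[D_i^4+e_i^4]\le C$ and $E[(u_i^2+v_i^2+f_i^2+g_i^2)Z_iZ_i']\preceq C\Sigma$.
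\end{assumption}
\begin{assumption}\label{A3}
(i) $nE[f_i^2+g_i^2]+q\le C\nu$. (ii) $\nu\to\infty$, and for each $\epsilon>0$,
\[
nE[\psi_i^21\{\psi_i^2>\epsilon\nu\}]+E[|\xi_i|^21\{|\xi_i|^2>\epsilon n\}]=o(\nu).
\]
\end{assumption}

Assumption \ref{A1} holds if $\ell_i\le n/(1000\log n)$, so both $q$ and $l$ can be of order $n/\log n$. I have not optimized the constant. Simple sufficient conditions for Assumptions \ref{A2} and \ref{A3}(i) are
\begin{equation}
\begin{gathered}
E[D_i^4+e_i^4]\le C,\qquad |f_i|+|g_i|\le C,\\
E[u_i^4+v_i^4|Z_i]\le C,\qquad Var((u_i,v_i)'|Z_i)\succeq I_2/C.
\end{gathered}\label{prim}
\end{equation}
Under \eqref{prim}, Assumption \ref{A3}(ii) holds whenever $q+nE[f_i^2+g_i^2]\to\infty$. Appendix \ref{primitive} verifies these claims.

\begin{proposition}\label{P1}
Under Assumptions \ref{A1}--\ref{A3},
\begin{equation}
n\hat\theta(e)=\sum_i\psi_i+\frac1{n-1}\sum_{i<j}h_{ij}+o_p(\sqrt\nu),\qquad \frac{n\hat\theta(e)}{\sqrt\nu}\overset{d}{\to}N(0,1). \label{main}
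\end{equation}
If also $nH/\sqrt\nu\to\infty$, then $\hat\theta(D)/H\overset{p}{\to}1$ and
\[
\left(\frac{E[\psi_i^2]}{nH^2}+\frac{E[h_{12}^2]}{2n^2H^2}\right)^{-1/2}(\hat\rho-\rho_0)\overset{d}{\to}N(0,1).
\]
\end{proposition}

When $E[g_i^2]=O(H)$, the strength condition is $nH/\sqrt q\to\infty$. This is the usual condition for jackknife estimators under constant effects (Chao, Swanson, Hausman, Newey, and Woutersen, 2012).

The same splits give the variance. For $A=Y-\rho D$, let
\begin{equation}
\hat\nu(\rho)=-\frac{n^2}{B}\sum_{t=1}^B\big(T_t^+(A)-\hat\theta(A)\big)\big(T_t^-(A)-\hat\theta(A)\big).
\end{equation}
This adapts the partition estimator of Wang and Lindsay (2014) for the variance of a U-statistic. It needs no estimate of $f_i$, $g_i$, or any conditional variance.

\begin{proposition}\label{P2}
Under Assumptions \ref{A1}--\ref{A3}, $\hat\nu(\rho_0)/\nu\overset{p}{\to}1$. Hence the set
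\[
\{\rho:\ n^2\hat\theta(Y-\rho D)^2\le z_{1-\alpha/2}^2\,\hat\nu(\rho)\}
\]
covers $\rho_0$ with probability tending to $1-\alpha$, where $z_{1-\alpha/2}$ is the normal quantile. If also $nH/\sqrt\nu\to\infty$, then $\hat\nu(\hat\rho)/\nu\overset{p}{\to}1$, and $(\hat\rho-\rho_0)/se\overset{d}{\to}N(0,1)$ with $se=\hat\nu(\hat\rho)^{1/2}/(n\hat\theta(D))$.
\end{proposition}

These results contain Lee's Propositions 1 and 2 for the treatment coefficient. Take a fixed distribution with finite fourth moments and $E[\psi_i^2]>0$. Assumption \ref{A1} holds for large $n$ by Markov's inequality, Assumption \ref{A2} is immediate, and Assumption \ref{A3} holds by dominated convergence. Lee's influence function for $\rho_0$ simplifies to $\psi_i/H$, and $\nu=nE[\psi_i^2]+O(1)$. So $\hat\rho$ differs from 2SLS by $o_p(n^{-1/2})$, and the ratio of $se$ to Lee's standard error tends to one in probability.

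\begin{remark}[Few weak instruments]
Under \eqref{prim}, the only case that Assumption \ref{A3} excludes is bounded $\nu$. There Lemma \ref{L1} in the appendix gives $n\hat\theta(e)=O_p(1)$. By passing to subsequences, the rule $n|\hat\theta(Y-\rho D)|\le z_{1-\alpha/2}\max\{\hat\nu(\rho),0\}^{1/2}+d_n$, with any $d_n\to\infty$, therefore has asymptotic coverage at least $1-\alpha$ whatever the strength of the instruments. This adjustment is crude. With few weak instruments and few covariates, the tests of Vestre (2026) and Ding and Yap (2026) are better suited.
\end{remark}

\begin{remark}[Computation]
The U-statistics can be evaluated by randomization, as in Chang and Kuchibhotla (2026). Draw $J+2$ disjoint random blocks of size $\lfloor|S|/(J+2)\rfloor$ from $S$, and replace the factor belonging to the $i$th argument of each kernel by its mean over block $i$. Given the data, this has expectation $T(A;S)$. The factor bounds in Step 1 of Lemma \ref{L1} show that its second moment is $O(1)$ on the event used there. Averaging $n^3$ draws adds a mean squared error of $O(n^{-3})$, which the remainder in that lemma absorbs. Both propositions thus hold for a version computable in polynomial time.
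\end{remark}

\section{Weighted Averages of Many LATEs}
\label{cells}

Is the logarithm in Assumption \ref{A1} needed? Consider the design of Imbens and Angrist (1994). A discrete instrument $G_i$, such as the identity of a judge, takes $K$ values. The vector $Z_i$ spans the cell indicators and $W_i=1$. Let $p_z=P(G_i=z)$, $\mu_z=E[D_i|G_i=z]$ and $\mu=E[D_i]$. Then $\ell_i=1/p_{G_i}$ and
\[
\rho_0=\frac1H\sum_zp_z(\mu_z-\mu)E[Y_i|G_i=z],\qquad H=\sum_zp_z(\mu_z-\mu)^2 .
\]
Call a cell \emph{relevant} if $\mu_z\ne\mu$. For constants $0<b\le c$, let $\mathcal P_n(b,c)$ be the class of distributions with binary $D_i$, $|Y_i|\le1$ and $H\ge1/20$ that satisfy the independence and monotonicity conditions of Imbens and Angrist, and for which
\[
np_z\ge b\log n\ \text{ in every cell},\qquad np_z\ge c\log n\ \text{ in every relevant cell}.
\]

Let $N_z$ be the number of observations in cell $z$. Let $U_z(A,\tilde A)$ be the average of $A_i\tilde A_j$ over pairs $i\ne j$ in that cell. For a sequence $w(2),w(3),\dots$ define
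\[
\check\theta(A,\tilde A)=\frac1n\sum_{z:N_z\ge2}\big(N_z+w(N_z)\big)U_z(A,\tilde A),\qquad
\check\rho=\frac{\check\theta(D-\bar D,Y-\bar Y)}{\check\theta(D-\bar D,D-\bar D)},
\]
where bars denote sample means. With $w=0$ this is a jackknife IV estimator in the style of Angrist, Imbens, and Krueger (1999). It discards cells observed only once, which distorts the weights on the LATEs. The sequence $w$ offsets this loss. Write $\Poi_\lambda(N)=e^{-\lambda}\lambda^N/N!$ and choose $w$ to come within $1/n$ of the infimum of the convex criterion
\begin{equation}
\delta_n(w)=\sup_{\lambda\ge c\log n}\Big|\sum_{N\ge2}w(N)\Poi_\lambda(N)-\Poi_\lambda(1)\Big|+\frac1{\sqrt n}\sup_N|w(N)|. \label{crit}
\end{equation}
This choice depends only on $n$ and $c$. For $0<c\le1/\pi^2$, let
\begin{equation}
r(c)=\min_{0<x\le1/2}\{x+c\pi\cot(\pi x)\}=\frac{\arcsin(\pi\sqrt c)}{\pi}+\sqrt{c(1-\pi^2c)}.
\end{equation}
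The minimizer solves $\sin(\pi x)=\pi\sqrt c$. The function $r$ is continuous and increases strictly from $0$ to $r(1/\pi^2)=1/2$.

\begin{proposition}\label{P3}
The following hold uniformly over $\mathcal P_n(b,c)$, for any $0<b\le c$.
\begin{enumerate}[label=(\roman*)]
\item If $c>1/\pi^2$, then $\sqrt n(\check\rho-\rho_0)=n^{-1/2}\sum_i\psi_i/H+o_p(1)$, and Lee's variance estimator for $\rho_0$ equals $E[\psi_i^2]/H^2+o_p(1)$. So if $E[\psi_i^2]$ is bounded away from zero, $\check\rho-\rho_0$ divided by Lee's standard error is asymptotically $N(0,1)$.
\item If $c\le1/\pi^2$, then $\check\rho-\rho_0=O_p(n^{-r(c)+\epsilon})$ for every $\epsilon>0$.
\end{enumerate}
\end{proposition}

The next proposition shows that neither the constant nor the exponent can be improved.

\begin{proposition}\label{P4}
Suppose $0<b\le c$ and $\pi^2c+4b\le1$. For every $\epsilon>0$,
\[
\liminf_{n\to\infty}\ \inf_{\tilde\rho}\ \sup_{P\in\mathcal P_n(b,c)}P\big(|\tilde\rho-\rho_0|\ge n^{-r(c)-\epsilon}\big)\ge\frac12,
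\]
where the infimum is over all estimators, including randomized ones.
\end{proposition}

Thus for every $c<1/\pi^2\approx0.101$ and all small enough $b$, the minimax rate is $n^{-r(c)+o(1)}$. This is slower than root-$n$ by a power of $n$, although the instruments are valid and strong. For example, $r(0.05)\approx0.41$.

When all cells obey the same bound, $b=c$, the exponent is still exact for $c\le1/(\pi^2+4)\approx0.072$. For that smaller class I locate the root-$n$ threshold only between $0.072$ and $1/\pi^2$. The distributions used in the proof satisfy Assumptions \ref{A2} and \ref{A3}. Taking $b=c=1/14$ therefore shows that no estimator attains the rate in Proposition \ref{P1} if the number $1000$ in Assumption \ref{A1} is replaced by $1/14$.

The threshold is caused by differences among the LATEs. If they are all equal, then $g_i=0$, the bias \eqref{bias} in the appendix vanishes, and $w=0$ gives root-$n$ inference for every $c$.

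\section{Conclusion}
\label{conclusion}

The population 2SLS estimand admits normal inference with many weak instruments and many covariates, with no linearity assumption and no first-order loss in the setting of Lee (2018). Leverage can be of order $n/\log n$ and, in general, no larger. With a discrete instrument, the boundary is $(\log n)/\pi^2$ expected observations per relevant cell. The results are asymptotic, and I have not studied the finite-sample behavior of the estimators.

\appendix
\section*{Appendix}
\section{Proofs of Propositions}

\subsection*{Proposition 1}

The statistics $T_Z$ and $T_W$ are invariant to nonsingular linear transformations of $Z_i$ and $W_i$. So take $Z_i=(W_i',V_i')'$ and $\Sigma=I$. Let $\Delta_i=Z_iZ_i'-I$ and $\omega=E[f_i^2+g_i^2]$. Assumption \ref{A1} gives $E[\Delta_i^2]\preceq MI$ and $k^2\le E|Z_i|^4\le Mk$, so $k\le M$.

Call $S$ \emph{good} if $\big||S|-n/2\big|\le n^{3/4}$ and $\|\Omega^{-1}-I\|\le1/5$ in operator norm. I first show that all $2B$ half-samples are good with probability tending to one. The sizes are handled by Hoeffding's inequality. With probability tending to one, $\max_i\ell_i\le M$, so we may replace $Z_iZ_i'$ by $Z_iZ_i'1\{\ell_i\le M\}$. By Cauchy--Schwarz, the mean of this matrix is within $(MP(\ell_i>M))^{1/2}=o(1)$ of $I$. After centering, its norm and the norm of its expected square are at most $M$. By the matrix Bernstein inequality (Tropp, 2012, Theorem 1.4), an average of $N$ independent copies then has norm above $x$ with probability at most $2k\exp\{-Nx^2/(2M(1+x/3))\}$. For $x=1/6$ and $N\ge n/3$ this is at most $2n^{-3}$, and a union bound applies.

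\begin{lemma}\label{L1}
Let Assumptions \ref{A1}, \ref{A2} and \ref{A3}(i) hold. Conditionally on $S$ and the data outside $S$, and uniformly on the event that $S$ is good,
\[
T(e;S)=U_S[\psi_1]+U_S[u_1v_2V_1'V_2]+R,\qquad E[R^2]=o(\nu/n^2).
\]
The same holds for $T(D;S)$, with $(g_i,v_i)$ replaced by $(f_i,u_i)$ in the two kernels.
\end{lemma}

\begin{proof}
I treat $e$; the argument for $D$ is identical. Let $N=|S|$. We have $\|I-\Omega\|\le1/4$, $\|\Omega\|\le5/4$ and, for large $n$, $M(J+2)/N\le1/25$.

Let $x_i=(Z_iD_i,Z_iZ_i',Z_ie_i)$, with mean $\bar x=(a,I,\tilde a)$. For a function $\phi$ analytic at $\bar x$, choose a $d$-linear form $\Phi_d$ whose diagonal is the Taylor term of degree $d$, and put
\[
\mathcal U_d\phi=U_S[\Phi_d(x_1-\bar x,\dots,x_d-\bar x)].
\]
Since $U_S$ symmetrizes the kernel, this does not depend on the choice of $\Phi_d$, and it is linear in the Taylor coefficients of $\phi$. The kernel has mean zero in each argument, so for $d\ge1$
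\begin{equation}
E[(\mathcal U_d\phi)^2]\le\binom Nd^{-1}E[\Phi_d^2]\le(d/N)^dE[\Phi_d^2]. \label{deg}
\end{equation}

\emph{Step 1: truncation of the series.} Let $\phi_j(y,Q,\tilde y)=y'\Omega(I-Q\Omega)^j\tilde y$. Writing each factor as its mean plus a deviation shows that the $j$th summand of $T_Z$ is $\sum_{d\le j+2}\mathcal U_d\phi_j$. Also $\sum_{j\ge0}\phi_j$ converges to $\phi=y'Q^{-1}\tilde y$ uniformly on a complex neighborhood of $\bar x$, so the Taylor coefficients add. Hence
\[
T_Z=\sum_{d\le J+2}\mathcal U_d\phi-\sum_{j>J}\ \sum_{d\le J+2}\mathcal U_d\phi_j .
\]
The term $\mathcal U_d\phi_j$ is a sum over the ways of choosing which $d$ of the $j+2$ factors are deviations. An end factor has mean of norm at most $C$. Its deviation has second moment at most $CM$, because $E[|Z_i|^2(D_i^2+e_i^2)]\le C(E|Z_i|^4)^{1/2}\le CM$. A middle factor has mean of norm at most $1/4$, and its deviation satisfies $E|\Delta_i\Omega y|^2\le(5/4)^2M|y|^2$. The factors are independent, and by \eqref{deg} each deviation contributes a further factor of at most $((J+2)/N)^{1/2}$ to the $L^2$ norm. Summing over all choices,
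\[
\sum_{d\le J+2}\|\mathcal U_d\phi_j\|_{L^2}\le C\left(\frac14+\frac54\cdot\frac15\right)^j=C2^{-j}.
\]
So the double sum is $O(2^{-J})=O(n^{-2})$ in $L^2$. The same holds for $T_W$, whose Gram matrices are principal submatrices of those for $T_Z$.

\emph{Step 2: the Taylor terms.} For symmetric $Q=I+\Delta$,
\[
y'Q^{-1}\tilde y=a'Q\tilde a+a'(\tilde y-Q\tilde a)+(y-Qa)'\tilde a+(y-Qa)'(I+\Delta)^{-1}(\tilde y-Q\tilde a).
\]
The linear maps $y-Qa$ and $\tilde y-Q\tilde a$ vanish at $\bar x$, and at $x_i$ they equal $Z_iu_i$ and $Z_iv_i$. Thus $\mathcal U_0\phi+\mathcal U_1\phi=U_S[D_1e_1-u_1v_1]$, and for $d\ge2$,
\[
\mathcal U_d\phi=(-1)^dU_S[u_1Z_1'\Delta_2\cdots\Delta_{d-1}Z_dv_d].
\]
For $T_W$ the residuals are $u_i+f_i$ and $v_i+g_i$. So degrees $0$ and $1$ contribute $U_S[\psi_1]$ to $T_Z-T_W$. Let $\Pi$ be the projection on the first $l$ coordinates. Degree $d\ge2$ contributes $(-1)^dU_S[\kappa_d-\tilde\kappa_d]$, where
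\begin{align*}
\kappa_d&=u_1Z_1'\big(\Delta_2\cdots\Delta_{d-1}-\Pi\Delta_2\Pi\cdots\Delta_{d-1}\Pi\big)Z_dv_d,\\
\tilde\kappa_d&=\big(f_1(v_d+g_d)+u_1g_d\big)Z_1'\Pi\Delta_2\Pi\cdots\Delta_{d-1}\Pi Z_d .
\end{align*}
For $d=2$ the two matrix products are $I$ and $\Pi$, so $\kappa_2=u_1v_2V_1'V_2$. Both kernels have mean zero in each argument.

\emph{Step 3: cancellation.} If a random vector $y$ is independent of $\Delta_i$ and $E[yy']\preceq\alpha I$, then $E[\Delta_iyy'\Delta_i]\preceq\alpha MI$ and $E[\Pi yy'\Pi]\preceq\alpha I$. Inserting the $d-1$ projections one at a time writes $\kappa_d$ as a sum of $d-1$ terms $y'(I-\Pi)\tilde y$ with $y$ and $\tilde y$ independent. By Assumption \ref{A2}, $\|E[yy']\|\,\|E[\tilde y\tilde y']\|\le CM^{d-2}$, with $C$ independent of $d$. Since $I-\Pi$ has rank $q$,
\[
E[\kappa_d^2]\le Cd^2M^{d-2}q .
\]
Because $f_i$ and $g_i$ are linear in $Z_i$, Assumption \ref{A1} gives $E[(f_i^2+g_i^2)|Z_i|^2]\le M\omega$. In each of the two terms of $\tilde\kappa_d$, the vector multiplying $f_1Z_1$ or $g_dZ_d$ is independent of it and has second moment matrix at most $CM^{d-2}I$. So $E[\tilde\kappa_d^2]\le CM^{d-1}\omega$. Terms of different degrees are uncorrelated, and \eqref{deg} gives
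\[
E[R^2]\le\frac{C}{n^4}+\frac{CM\omega}{N^2}+\frac{CM}{N}\cdot\frac{q+M\omega}{N^2}\sum_{d\ge3}d^5\,25^{3-d}.
\]
As $M=o(n)$, this is $o((n\omega+q)/n^2)=o(\nu/n^2)$.
\end{proof}

The next lemma uses the standard martingale argument for linear-quadratic forms. Let $\nu_1=nE[\psi_i^2]$, $\nu_2=E[h_{12}^2]/2$, and
\[
\Xi=\sum_i\psi_i+\frac1{n-1}\sum_{i<j}h_{ij},\qquad \eta_i=\frac1{n-1}\sum_{j\ne i}h_{ij}.
\]

\begin{lemma}\label{L2}
Under Assumptions \ref{A2} and \ref{A3}, $\Xi/\sqrt\nu\overset{d}{\to}N(0,1)$,
\[
\sum_i(\psi_i+\eta_i)^2=\nu_1+2\nu_2+o_p(\nu),\qquad\frac1{(n-1)^2}\sum_{i<j}h_{ij}^2=\nu_2+o_p(\nu).
\]
\end{lemma}

\begin{proof}
Write $h_{ij}=\xi_i'O\xi_j$, where the symmetric orthogonal matrix $O$ swaps the two halves of $\xi_j$. Both $\psi_i$ and $\xi_i$ have mean zero, and $\Gamma=E[\xi_i\xi_i']\preceq CI_{2q}$.

Assumption \ref{A3}(ii) continues to hold for some $\epsilon_n\to0$. Truncate $\psi_i$ and $\xi_i$ at these levels and recenter. This preserves $\Gamma\preceq CI$ and changes $\sqrt n\psi_i$ and $h_{ij}$ by $o(\sqrt\nu)$ in $L^2$. It therefore changes $\Xi$ and the square roots of the two displayed sums by $o_p(\sqrt\nu)$, and $\nu_1,\nu_2$ by $o(\nu)$. So assume $\psi_i^2\le C\epsilon_n\nu$ and $|\xi_i|^2\le Cn$. Then
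\[
E[h_{12}^2|\xi_1]\le C|\xi_1|^2,\quad E|\xi_1|^4\le Cnq,\quad E[h_{12}^4]\le Cn^2q,\quad nE[\psi_1^4]=o(\nu^2).
\]
Also $\chi=E[\psi_i\xi_i]$ satisfies $|\chi|^2\le C\nu/n$. Recall that $q\le C\nu=o(\nu^2)$.

Let $s_j=(n-1)^{-1}\sum_{i<j}\xi_i$. Then $\Xi$ is the sum of the martingale differences $\psi_j+\xi_j'Os_j$. Their conditional variances add up to
\[
\nu_1+2\sum_j\chi'Os_j+\sum_js_j'O\Gamma Os_j ,
\]
which has mean $\nu(1+o(1))$. Each $\chi'Os_j$ has variance at most $C\nu/n^2$. Each $s_j'O\Gamma Os_j$ has variance at most $Cn^{-4}(nE|\xi_1|^4+n^2q)\le Cq/n^2$. So the total is $\nu+o_p(\nu)$. The fourth moments of the differences add up to at most
\[
C\big(nE[\psi_1^4]+n^{-2}E[h_{12}^4]+n^{-1}E|\xi_1|^4\big)=o(\nu^2).
\]
The martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1) gives the first claim.

The sum $(n-1)^{-2}\sum_{i<j}h_{ij}^2$ has mean $\nu_2n/(n-1)$ and variance at most $C(n^{-1}E|\xi_1|^4+n^{-2}E[h_{12}^4])\le Cq$. This proves the third claim. For the second, $\sum_i\psi_i^2=\nu_1+o_p(\nu)$ by Chebyshev's inequality. Next,
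\[
\sum_i\psi_i\eta_i=\sum_j\chi'O\xi_j+\frac1{n-1}\sum_{i\ne j}(\psi_i\xi_i-\chi)'O\xi_j .
\]
The two terms have mean zero and variances at most $C\nu$ and $C\epsilon_n\nu q$. Finally, with $i,j,m$ distinct,
\[
(n-1)^2\sum_i\eta_i^2=2\sum_{i<j}h_{ij}^2+(n-2)\sum_{j,m}\xi_j'O\Gamma O\xi_m+\sum_{i,j,m}\xi_j'O(\xi_i\xi_i'-\Gamma)O\xi_m .
\]
The last two kernels have mean zero in each argument. After division by $(n-1)^2$, the corresponding sums have variances at most $Cq$ and $Cn^{-1}E|\xi_1|^4\le Cq$. The second claim follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{P1}]
Let $\varepsilon_{ti}=1$ if $i\in S_t$ and $\varepsilon_{ti}=-1$ otherwise. Put
\[
X_t=\sum_i\varepsilon_{ti}(\psi_i+\eta_i),\qquad Q_t=\frac1{n-1}\sum_{i<j}\varepsilon_{ti}\varepsilon_{tj}h_{ij}.
\]
For a good half-sample of size $N$, $n/N=2+o(1)$ and $n/(N(N-1))=(4+o(1))/(n-1)$. So Lemma \ref{L1} gives
\begin{align}
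nT_t^\pm(e)&=\sum_i(1\pm\varepsilon_{ti})\psi_i+\frac1{n-1}\sum_{i<j}(1\pm\varepsilon_{ti})(1\pm\varepsilon_{tj})h_{ij}+R_t^\pm\nonumber\\
&=\Xi\pm X_t+Q_t+R_t^\pm, \label{split}
\end{align}
where $R_t^\pm$ has second moment $o(\nu)$ on the event that its half-sample is good. By Markov's inequality, $B^{-1}\sum_t(R_t^\pm)^2=o_p(\nu)$. The $Q_t$ are uncorrelated with mean zero and variance $O(\nu)$, so their average is $o_p(\sqrt\nu)$. Averaging \eqref{split} and applying Lemma \ref{L2} proves \eqref{main}.

For $A=D$, the first kernel $2f_iu_i+f_i^2$ has mean $H$. By Assumption \ref{A2} its variance is at most $CH$, and the second kernel has variance at most $Cq$. Lemma \ref{L1} then gives
\begin{equation}
\frac{n^2}B\sum_t\big(T_t^\pm(D)-H\big)^2=O_p(\nu). \label{den}
\end{equation}
If $nH/\sqrt\nu\to\infty$, this implies $\hat\theta(D)/H\overset{p}{\to}1$. The last claim follows from $\hat\rho-\rho_0=\hat\theta(e)/\hat\theta(D)$.
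\end{proof}

\subsection*{Proposition 2}
\begin{proof}
By \eqref{split} and \eqref{main}, $n(T_t^\pm(e)-\hat\theta(e))$ equals $\pm X_t+Q_t$ up to errors whose mean square over $t$ is $o_p(\nu)$. By Cauchy--Schwarz,
\[
\hat\nu(\rho_0)=\frac1B\sum_t(X_t^2-Q_t^2)+o_p(\nu).
\]
Given the data, the pairs $(X_t,Q_t)$ are iid, and their second moments are the two sums in Lemma \ref{L2}. A polynomial of degree at most two in independent signs has fourth moment at most $81$ times its squared second moment (Bonami, 1970). Chebyshev's inequality and $B\to\infty$ therefore give
\[
\hat\nu(\rho_0)=(\nu_1+2\nu_2)-\nu_2+o_p(\nu)=\nu+o_p(\nu).
\]
Replacing $\rho_0$ by $\hat\rho$ changes $n(T_t^\pm-\hat\theta)$ by $(\rho_0-\hat\rho)\,n(T_t^\pm(D)-\hat\theta(D))$. If $nH/\sqrt\nu\to\infty$, then $\hat\rho-\rho_0=o_p(1)$, and by \eqref{den} these changes have mean square $o_p(\nu)$. So $\hat\nu(\hat\rho)/\nu\overset{p}{\to}1$. The remaining claims follow from Proposition \ref{P1}.
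\end{proof}

\subsection*{Proposition 3}

The map $t=1/s$ sends the disc $|1-s|<1$ to the half-plane $\Re t>1/2$. It sends the rest of the half-plane $\Re s>0$ to the strip $0<\Re t\le1/2$. On the closed strip, $\pi\cot(\pi t)-1/t$ is bounded. For $t\neq0$, $\Re\cot(\pi t)$ is nonnegative in the strip and zero on both edges.

\begin{lemma}\label{L3}
If $c\le1/\pi^2$, then $\inf_w\delta_n(w)=O(n^{-r(c)+\epsilon})$ for every $\epsilon>0$. If $c>1/\pi^2$, then $\inf_w\delta_n(w)=o(n^{-1/2})$.
\end{lemma}

\begin{proof}
Fix $\tau\in(0,1)$ and let $c'=\tau c$. For a finite signed measure $\Lambda$ on $[c'\log n,\infty)$, with total variation $\|\Lambda\|$, write $\Lambda_N=\int\Poi_\lambda(N)\,d\Lambda$. Define
\[
m_n=\sup\Big\{\Big|\int\frac{e^{-\lambda}}{\lambda}d\Lambda\Big|:\ \|\Lambda\|\le1,\ \sum_{N\ge0}|\Lambda_N|\le n^{-1/2}\Big\}>0.
\]

\emph{Step 1: duality.} By homogeneity, every $\Lambda$ satisfies
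\[
\int\lambda^{-1}e^{-\lambda}d\Lambda\le m_n\Big(\|\Lambda\|+\sqrt n\sum_N|\Lambda_N|\Big).
\]
The right side is the support function of a convex subset of $C_0[c'\log n,\infty)$. This set consists of the functions within $m_n$, in the supremum norm, of some finite sum $\sum_N\tilde w(N)\Poi_\lambda(N)$ with $|\tilde w|\le\sqrt n\,m_n$. By the Hahn--Banach and Riesz theorems, $e^{-\lambda}/\lambda$ lies in its closure. So one such sum is within $2m_n$ of $e^{-\lambda}/\lambda$. Set $w(N)=N(N-1)\tau^{N-1}\tilde w(N-2)$. Then $\sup|w|\le C\sqrt n\,m_n$ and, uniformly in $\lambda\ge c\log n$,
\[
\sum_{N\ge2}w(N)\Poi_\lambda(N)=\tau\lambda^2e^{-(1-\tau)\lambda}\sum_{N\ge0}\tilde w(N)\Poi_{\tau\lambda}(N)=\lambda e^{-\lambda}+O(m_n).
\]
Hence $\delta_n(w)\le Cm_n$.

\emph{Step 2: a bound in the strip.} Let $\Lambda$ be feasible and $F(s)=\int e^{-\lambda s}d\Lambda$. The objective equals $|\int_1^\infty F(s)ds|$. We have $|F(s)|\le n^{-c'\Re s}$ for $\Re s\ge0$. Since $F(1-z)=\sum_N\Lambda_Nz^N$ for $|z|\le1$, we also have $|F(s)|\le n^{-1/2}$ for $|1-s|\le1$. Therefore $F(1/t)\,n^{t+c'\pi\cot(\pi t)}$ is bounded and analytic in the strip, and has modulus at most one on its edges except possibly at $t=0$. The Phragm\'en--Lindel\"of principle gives
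\begin{equation}
|F(1/t)|\le n^{-\Re\{t+c'\pi\cot(\pi t)\}},\qquad0<\Re t\le1/2. \label{strip}
\end{equation}
The integral over $s\ge2+1/c'$ is $O(1/n)$. If $c\le1/\pi^2$, then $|F(s)|\le n^{-r(c')}$ for all $s\ge1$. So $m_n=O(n^{-r(c')})$, and taking $\tau$ near one proves the first claim.

\emph{Step 3: the case $c>1/\pi^2$.} Choose $\tau$ so that $c'\pi^2>1$. For $F\not\equiv0$, the function $\Upsilon(t)=1/2+\log|F(1/t)|/\log n$ is subharmonic on $\Re t>0$ and nonpositive on $\Re t\ge1/2$. By \eqref{strip}, for $0<\Re\zeta<1/2$,
\[
\Upsilon(1/2-\zeta)\le\Re\{\zeta-c'\pi\tan(\pi\zeta)\}.
\]
The right side vanishes on $\Re\zeta=0$, and its derivative in $\Re\zeta$ at the origin is $1-c'\pi^2<0$. So for some fixed $y_0>0$ it is negative when $\Re\zeta>0$ and $|\zeta|<2y_0$. Thus $\Upsilon\le0$ on the domain $\{\Re t>1/2\}\cup\{|t-1/2|<2y_0\}$, and $\Upsilon$ is below a fixed negative constant on a fixed disc inside this domain.

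Applying the sub-mean-value inequality along a finite chain of discs gives $\Upsilon\le-\eta$ on $[1/2-y_0,1]$, with $\eta>0$ independent of $n$ and $\Lambda$. On $(0,1/2-y_0]$, the inequality $\tan x\ge x$ gives $\Upsilon\le-(c'\pi^2-1)y_0$. Hence $m_n=o(n^{-1/2})$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{P3}]
Write $\delta_n=\delta_n(w)$, so that $\sup|w|\le\sqrt n\,\delta_n$, and set $w(0)=w(1)=0$. We have $K\le n/(b\log n)=o(n)$. Since $|\rho_0|\le H^{-1/2}$, the variables $e_i,f_i,g_i,u_i,v_i$ are bounded. In cell $z$, $f_i$ and $g_i$ are constants $f_{(z)}=\mu_z-\mu$ and $g_{(z)}$, and $u_i,v_i$ have mean zero.

Let $A_i=f_i+u_i$ and $\tilde A_i=g_i+v_i$, the centered versions of $D_i$ and $e_i$. Expanding the products gives
\[
\check\theta(A,\tilde A)=\frac1n\sum_i\psi_i+\frac1n\sum_{z:N_z\ge2}N_zU_z(u,v)+R_1-R_2,
\]
where $R_1=n^{-1}\sum_{z:N_z\ge2}w(N_z)U_z(A,\tilde A)$ and $R_2=n^{-1}\sum_i\psi_i1\{N_{G_i}=1\}$. Given the cell labels, the second term has mean zero and variance at most $CK/n^2$. Next,
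\begin{equation}
E[R_1-R_2]=\frac1n\sum_zf_{(z)}g_{(z)}\big(E[w(N_z)]-P(N_z=1)\big), \label{bias}
\end{equation}
and only relevant cells contribute. The total variation distance between the binomial$(n,p)$ and Poisson$(np)$ laws is at most $p$ (Barbour and Hall, 1984). By \eqref{crit}, the absolute value of \eqref{bias} is at most $C(K\delta_n+1+\sqrt n\,\delta_n)/n$.

Redrawing one observation changes $R_1$ by at most $C\delta_n/\sqrt n$. It changes $R_2$ by at most $C/n$, and only if the old or the new cell holds at most one other observation. That event has probability at most $2n^{-1}\sum_z\{P(N_z=1)+2P(N_z=2)\}\le4K/n$. By the Efron--Stein inequality, $Var(R_1)\le C\delta_n^2$ and $Var(R_2)\le CK/n^2$.

It remains to account for centering at sample means. The sample means of $A_i$ and $\tilde A_i$ are $O_p(n^{-1/2})$. The quantities $\check\theta(A,1)$, $\check\theta(1,\tilde A)$ and $\check\theta(1,1)$ differ from these two means and from $1$, respectively, by $O((1+\sqrt n\,\delta_n)K/n)$. By bilinearity,
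\[
\check\theta(D-\bar D,e-\bar e)=\frac1n\sum_i\psi_i+O_p(\delta_n)+o_p(n^{-1/2}).
\]
The same argument with $\tilde A=A$ gives $\check\theta(D-\bar D,D-\bar D)=H+o_p(1)$. The ratio of these two quantities is $\check\rho-\rho_0$, so Lemma \ref{L3} proves the expansion in (i) and the rate in (ii).

Lee's variance estimator for $\rho_0$ is $\hat H^{-2}n^{-1}\sum_i\hat\psi_i^2$, where hats replace population means by overall and within-cell sample means, and $\rho_0$ by 2SLS. Averaged over observations, the squared errors of the cell means are $O_p(K/n)=o_p(1)$. As the variables are bounded, $\hat H$ and 2SLS are consistent and $n^{-1}\sum_i(\hat\psi_i-\psi_i)^2=o_p(1)$. The law of large numbers and the central limit theorem for the bounded variables $\psi_i$ complete the proof.
\end{proof}

\subsection*{Proposition 4}

Write $r=r(c)<1/2$. I use the one-dimensional case of the extension theorem of Ohsawa and Takegoshi (1987). It states that if $\Psi$ is subharmonic on the unit disc and finite at $\zeta_0$, then some holomorphic $F_0$ has $F_0(\zeta_0)=e^{\Psi(\zeta_0)/2}$ and $\int|F_0|^2e^{-\Psi}\le C$. The integral is with respect to area, and $C$ is an absolute constant.

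\begin{lemma}\label{L4}
Let $0<b\le c$ and $\pi^2c+4b\le1$. Fix $\epsilon\in(0,1)$ and let $\sigma=\epsilon/2$. For all large $L$ there is a real continuous function $\varphi$, vanishing on $(-\infty,cL]$, with
\[
|\varphi(\lambda)|\le Ce^{-\sigma\lambda/2},\qquad\int\frac{\varphi(\lambda)}{\lambda}d\lambda\ge\frac{e^{-(r+\epsilon)L}}{C},
\]
whose Laplace transform $F$ satisfies, for $|z|\le1+\sigma/4$,
\begin{equation}
|F(1-z)|\le C\exp\Big\{L\Big(\epsilon-\frac12+\frac b2\big(\min\{|z|,1\}^2-1\big)\Big)\Big\}. \label{disc}
\end{equation}
The constant $C$ does not depend on $L$.
\end{lemma}

\begin{proof}
On $\Re s>0$, with $t=1/s$, define the continuous function
\[
\Psi(s)=\begin{cases}-\frac12+\frac b2(|1-s|^2-1),&|1-s|\le1,\\[2pt]-\Re\{t+c\pi\cot(\pi t)\},&|1-s|>1.\end{cases}
\]
It is subharmonic inside the circle $|1-s|=1$ and harmonic outside. At the point of the circle with $t=1/2+iy$, the outward normal derivative from inside is $b$. From outside it is
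\[
|t|^2\Big(1-\frac{c\pi^2}{\cosh^2(\pi y)}\Big)\ge\frac{1-c\pi^2}4\ge b .
\]
So the distributional Laplacian is nonnegative, and $\Psi$ is subharmonic.

Moreover $\Psi(s)\le-c\Re s$. In the disc this holds because $\Psi\le-1/2\le-2c$. Outside it, $\Psi+c\Re s$ is a bounded harmonic function of $t$ in the strip and is nonpositive on both edges, so the maximum principle applies. By the definition of $r$, $\Psi(s_0)=-r$ for some real $s_0>2$.

Apply the extension theorem to $L\Psi$ in the coordinate $(1-s)/(1+s)$. This gives $F_0$, holomorphic on $\Re s>0$, with $F_0(s_0)=e^{-rL/2}$ and $\int|F_0|^2e^{-L\Psi}|1+s|^{-4}\le C$. Put
\[
F(s)=\frac{F_0(s+\sigma)\,\overline{F_0(\bar s+\sigma)}}{(1+s)^6}.
\]
Fix $\eta\in(0,\sigma/4]$ such that $\Psi\le\epsilon-r$ within distance $2\eta$ of $s_0$. Since $\Psi(\bar s)=\Psi(s)$, the sub-mean-value inequality for $|F_0|^2$ gives
\begin{equation}
|F(s)|\le\frac{C}{|1+s|^2}\exp\Big\{L\max_{|s'-s-\sigma|\le\eta}\Psi(s')\Big\},\qquad\Re s\ge-\sigma/2. \label{point}
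\end{equation}
In particular $|F(s)|\le C|1+s|^{-2}e^{-cL(\Re s+\sigma/2)}$. Define $\varphi(\lambda)=(2\pi i)^{-1}\int_{\Re s=x}F(s)e^{\lambda s}ds$, which is real and does not depend on $x\ge-\sigma/2$. Letting $x\to\infty$ shows that $\varphi(\lambda)=0$ for $\lambda<cL$. Taking $x=-\sigma/2$ gives the bound on $|\varphi|$. By Fourier inversion, $F$ is the Laplace transform of $\varphi$ on $\Re s>-\sigma/2$.

Next, $\int\lambda^{-1}\varphi\,d\lambda=\int_0^\infty F(s)ds$, and $F\ge0$ on the positive axis. We have $F(s_0-\sigma)\ge e^{-rL}/C$. By \eqref{point} and Cauchy's estimate, $|F'|\le Ce^{(\epsilon-r)L}$ within $\eta/2$ of that point. So $F$ keeps half its value on an interval of length $e^{-\epsilon L}/C$, which gives the lower bound.

Finally, let $s=1-z$ with $|z|\le1+\sigma/4$, and let $s'$ be as in \eqref{point}. Then $|s'-(1+\sigma)|<1+\sigma$, so $\Re(1/s')>1/(2+2\sigma)$. In both cases of the definition,
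\[
\Psi(s')\le-\frac1{2+2\sigma}+\frac b2\big(\min\{|1-s'|,1\}^2-1\big).
\]
Since $|1-s'|\le|z|+5\sigma/4$, this implies \eqref{disc}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{P4}]
It suffices to prove the claim with $7\epsilon$ in place of $\epsilon$, where $r+7\epsilon<1/2$. Let $n'=n+n^{2/3}$ and $L=(n'/n)\log n$, so that $e^L/n\to1$. Take $\varphi$ and $\sigma$ from Lemma \ref{L4}. Fix $\kappa>0$ and $\alpha\in(0,1/8]$ with $\kappa+4\alpha^2\le\log(1+\sigma/4)$.

\emph{Step 1: two priors.} There are $K_0=\lfloor n^{1-5\epsilon}\rfloor$ small cells, generated independently. Cell $z$ has $p_z=\lambda_z/n'$, where $\lambda_z$ has density $\beta(\lambda)=\kappa e^{-\kappa(\lambda-bL)}$ on $[bL,\infty)$. Under the prior labeled $\pm$, and given $\lambda_z=\lambda$, the cell is relevant with probability
\[
\frac12\Big(1\{\lambda\ge cL\}\pm\frac{\varphi(\lambda)}{\lambda^2\beta(\lambda)}\Big).
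\]
This lies in $[0,1]$ for large $n$, because $\kappa\le\sigma/2$. Let $\mu_z=1/2+\alpha\iota_z$, where $\iota_z$ is a fair random sign if the cell is relevant and zero otherwise.

Add two large cells with treatment rates $3/4$ and $1/4$. Their probabilities solve
\[
p_{\rm hi}+p_{\rm lo}=1-\sum_zp_z,\qquad p_{\rm hi}-p_{\rm lo}=-4\alpha\sum_zp_z\iota_z,
\]
where sums over $z$ run over the small cells. Then $\mu=1/2$. With $\zeta_i$ uniform on $[0,1]$ and independent of $G_i$, set $D_i=1\{\zeta_i\le\mu_{G_i}\}$ and $Y_i=D_i1\{\zeta_i>5/8\}$. Independence and monotonicity hold. The outcome is zero outside the cell ``hi'', where its mean is $1/8$. So
\[
\rho_0=\frac{p_{\rm hi}}{32H},\qquad H=\frac{p_{\rm hi}+p_{\rm lo}}{16}+\alpha^2\sum_zp_z\iota_z^2 .
\]

The sums $\sum_zp_z$, $\sum_zp_z\iota_z$ and $\sum_zp_z\iota_z^2$ have means $o(1)$ and variances $O(K_0L^2/n^2)=o(1/n)$. The first has the same mean under both priors, and the second has mean zero. The two means of the third differ by $(K_0/n')\int\lambda^{-1}\varphi\,d\lambda\ge n^{-r-6\epsilon}/C$. It follows that $p_{\rm hi}$ and $p_{\rm lo}$ both equal $\bar p+o_p(n^{-1/2})$ for a common constant $\bar p\to1/2$, and that
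\[
\rho_0=\rho_\pm+o_p(n^{-1/2}),\qquad|\rho_+-\rho_-|\ge n^{-r-6\epsilon}/C,
\]
for constants $\rho_\pm\to1/4$. With prior probability tending to one, the construction gives a member of $\mathcal P_n(b,c)$. On the remaining event use any fixed member.

In the cell ``lo'', $f_i=-1/4$, $v_i=-\rho_0u_i$ and $g_i=o_p(1)$. So with prior probability tending to one, $E[\psi_i^2]$ is bounded away from zero. Since all variables are bounded and $\ell_i=o(n)$, Assumptions \ref{A2} and \ref{A3} then hold, as stated in Section \ref{cells}.

\emph{Step 2: reduction to one cell.} Let the sample size be Poisson with mean $n'$. It is at least $n$ with probability tending to one, so any estimator can be applied to the first $n$ observations. Given the parameters, the cells are now independent. Replacing the mean counts $n'p_{\rm hi}$ and $n'p_{\rm lo}$ by $n'\bar p$ moves them by $o_p(\sqrt n)$, which changes the mixture laws by $o(1)$ in total variation. After this replacement, the large cells are independent of the small ones and have the same law under both priors. The small cells give $K_0$ iid draws from a law $Q^\pm$ of a count $N$ and a list of $N$ treatments. It is enough to show that the squared Hellinger distance between $Q^+$ and $Q^-$ is $o(1/K_0)$.

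\emph{Step 3: the Hellinger distance.} Let $P_N^0$ be uniform on $\{0,1\}^N$, and let $P_N^1$ be the equal mixture of the iid Bernoulli$(1/2\pm\alpha)$ laws. These agree for $N\le1$, and the chi-squared divergence of $P_N^1$ from $P_N^0$ is at most $e^{4\alpha^2N}$. Put
\[
a_N=\int\Poi_\lambda(N)\frac{\varphi(\lambda)}{\lambda^2}d\lambda,\qquad\beta_N=\int\Poi_\lambda(N)\beta(\lambda)d\lambda .
\]
On lists of length $N$, $Q^+-Q^-=a_N(P_N^1-P_N^0)$ and $Q^++Q^-\ge\beta_NP_N^0$. So the squared Hellinger distance is at most
\begin{equation}
\sum\frac{(Q^+-Q^-)^2}{Q^++Q^-}\le\sum_{N\ge2}\frac{a_N^2}{\beta_N}e^{4\alpha^2N}. \label{hell}
\end{equation}
Let $\lambda^*=\max\{N,bL\}$. Integrating over $[\lambda^*,\lambda^*+1]$ and using $N!\le e\sqrt N(N/e)^N$ gives
\[
\beta_N\ge\frac{e^{-\kappa N}}{C\sqrt N}\,e^{N-\lambda^*}(\lambda^*/N)^N .
\]
The number $N(N-1)a_N$ is the coefficient of $z^{N-2}$ in $F(1-z)$. Apply Cauchy's estimate and \eqref{disc} on the circle of radius $(N/(bL))^{1/2}$ if $N\le bL$, and of radius $1+\sigma/4$ otherwise. This yields
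\[
a_N^2\le Cn^{2\epsilon-1}\times\begin{cases}e^{N-bL}(bL/N)^N,&N\le bL,\\(1+\sigma/4)^{-2N},&N>bL.\end{cases}
\]
By the choice of $\kappa$ and $\alpha$, \eqref{hell} is at most $Cn^{2\epsilon-1}(L^{3/2}e^{\epsilon bL}+1)=O(n^{4\epsilon-1})=o(1/K_0)$.

The two mixture laws of the sample are therefore within $o(1)$ in total variation. The test that picks whichever of $\rho_+$ and $\rho_-$ is closer to $\tilde\rho$ errs with probability at least $1/2-o(1)$ under one of the priors. When it errs, and outside an event of probability $o(1)$, we have $|\tilde\rho-\rho_0|\ge|\rho_+-\rho_-|/3\ge n^{-r-7\epsilon}$ for large $n$.
\end{proof}

\section{Sufficient conditions for Assumptions 2 and 3}
\label{primitive}

Suppose \eqref{prim} holds. Assumption \ref{A2} follows by conditioning on $Z_i$. The lower bound on the conditional variance gives $E[\psi_i^2]\ge\omega/C$ and $E[h_{12}^2]\ge E[(V_1'V_2)^2]/C=q/C$. This is Assumption \ref{A3}(i), and it shows that $\nu\to\infty$ when $q+n\omega\to\infty$. Also $E[\psi_i^4]\le C\omega$ and, under Assumption \ref{A1}, $E|\xi_i|^4\le CE|V_i|^4\le CMq$. By Markov's inequality, the left side in Assumption \ref{A3}(ii) is at most $C\epsilon^{-1}(n\omega/\nu+Mq/n)=o(\nu)$.

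\small
\section*{References}
\begin{enumerate}[leftmargin=0in]
\item[] Angrist, J. D., Imbens, G. W., and Krueger, A. B. (1999). Jackknife instrumental variables estimation. Journal of Applied Econometrics, 14(1), 57-67.
\item[] Barbour, A. D. and Hall, P. (1984). On the rate of Poisson convergence. Mathematical Proceedings of the Cambridge Philosophical Society, 95(3), 473-480.
\item[] Bonami, A. (1970). \'Etude des coefficients de Fourier des fonctions de $L^p(G)$. Annales de l'Institut Fourier, 20(2), 335-402.
\item[] Chang, W. and Kuchibhotla, A. K. (2026). Sharp debiasing for smooth functional estimation in Banach spaces. arXiv:2604.01470.
\item[] Chao, J. C., Swanson, N. R., Hausman, J. A., Newey, W. K., and Woutersen, T. (2012). Asymptotic distribution of JIVE in a heteroskedastic IV regression with many instruments. Econometric Theory, 28(1), 42-86.
\item[] Ding, R. and Yap, L. (2026). IV inference robust to weak identification and treatment effect heterogeneity. arXiv:2612.42488.
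\item[] Evdokimov, K. S. and Koles\'ar, M. (2018). Inference in instrumental variables analysis with heterogeneous treatment effects. Working paper, Princeton University.
\item[] Hall, A. R. and Inoue, A. (2003). The large sample behaviour of the generalized method of moments estimator in misspecified models. Journal of Econometrics, 114(2), 361-394.
\item[] Hall, P. and Heyde, C. C. (1980). Martingale Limit Theory and Its Application. Academic Press.
\item[] Imbens, G. W. and Angrist, J. D. (1994). Identification and estimation of local average treatment effects. Econometrica, 62(2), 467-475.
\item[] Koles\'ar, M., Min, P., Wang, W., and Zhang, Y. (2026). Cluster-robust inference for quadratic forms. arXiv:2602.13537.
\item[] Lee, S. (2018). A consistent variance estimator for 2SLS when instruments identify different LATEs. Journal of Business \& Economic Statistics, 36(3), 400-410.
\item[] Liu, L., Mukherjee, R., Newey, W. K., and Robins, J. M. (2017). Semiparametric efficient empirical higher order influence function estimators. arXiv:1705.07577.
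\item[] Liu, N., Li, C., Gu, Y., and Liu, L. (2026). Stabilized higher-order influence functions: Statistical theory of a class of bilinear forms. arXiv:2607.04743.
\item[] Ohsawa, T. and Takegoshi, K. (1987). On the extension of $L^2$ holomorphic functions. Mathematische Zeitschrift, 195(2), 197-204.
\item[] Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.
\item[] Robins, J., Li, L., Tchetgen Tchetgen, E., and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. IMS Collections, 2, 335-421.
\item[] Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. Foundations of Computational Mathematics, 12(4), 389-434.
\item[] Vestre, A. (2026). Inference on the TSLS estimand with weak instruments and treatment effect heterogeneity. arXiv:2606.07871.
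\item[] Wang, Q. and Lindsay, B. (2014). Variance estimation of a general U-statistic with application to cross-validation. Statistica Sinica, 24(3), 1117-1141.
\item[] Wu, Y. and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. Annals of Statistics, 47(2), 857-883.
\item[] Yap, L. (2025). Inference with many weak instruments and heterogeneity. arXiv:2408.11193.
\item[] Zeng, Z., Balakrishnan, S., Han, Y., and Kennedy, E. H. (2024). Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.
\end{enumerate}

\end{document}
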